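# State Aggregation Learning from Transition Data without Time Stamps

Claude

*Autonomous unpublished manuscript*

## Abstract

A soft state aggregation writes the transition matrix of a $p$-state Markov chain as $P=UV^\top$, through $r$ meta-states. Duan, Ke and Wang introduced two kinds of anchor states for this model and used them as alternative ways to identify $U$ and $V$. We ask what the two kinds give together, and find that they can replace the clock. Suppose that the trajectory is recorded at unknown times, possibly never at two consecutive ones. If every meta-state has both kinds of anchor and the recorded chain still has rank $r$, then $P$ is identified up to a symmetry of the meta-states, which is generically absent. If shorter gaps are more likely than longer ones, as under random deletion, every such chain is identified. We give a spectral algorithm that never estimates the gaps. Under regularity conditions its total-variation error from $n$ recorded transitions is $O(\sigma^{-1}\sqrt{p(r+\log p)/n})$, where $\sigma$ measures the damping caused by the gaps. This rate is minimax optimal, including the logarithm.

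## 1 Introduction

Soft state aggregation describes a step of a large Markov chain in two stages. The current state draws a meta-state from its *aggregation distribution*, a row of $U$. The meta-state then draws the next state from its *disaggregation distribution*, a column of $V$. Duan, Ke and Wang [1] learn both factors from consecutive states of a trajectory. They assume that every meta-state has a disaggregation anchor, and remark that aggregation anchors could be used instead.

Many records preserve the order of the visited states but omit an unknown number of steps between them. The recorded chain then follows an unknown mixture of powers of $P$. This mixture is again a soft aggregation with disaggregation anchors. A method designed for consecutive data therefore fits it well and returns the wrong dynamics. Can the one-step dynamics be recovered at all?

It can when both kinds of anchor are present. Every mixture of positive powers of $P$ has the form $UMV^\top$, and the gaps affect only the $r\times r$ matrix $M$. One kind of anchor recovers $U$ from the column space, and the other recovers $V$ from the row space. We can then discard $M$. What remains is to pair the columns of $U$ with those of $V$, and to do all this from one short, time-inhomogeneous record.

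**Our contributions.**

1. We identify $P$ without knowing the gaps, their law, or the anchor locations. The only possible ambiguity is a permutation symmetry, and it disappears for decreasing gap laws (Theorem 1).
2. Given the disaggregation anchors of [1], we determine how many aggregation anchors generic identification needs. One is not enough and two are, for every $r$ (Theorem 2).
3. We give a polynomial-time algorithm with finite-sample guarantees, including for deterministic recording times (Theorems 3 and 4). The mixing time does not enter the rate as long as it is $O(p/r)$.
4. We prove a lower bound that matches up to a constant (Theorem 5).

**Connection to literature.** The closest work is by Barsotti, De Castro, Espinasse and Rochet [2]. They consider unknown i.i.d. gaps and a *known* set of forbidden transitions. They estimate $P$ from its commutation with the recorded kernel and prove asymptotic normality for fixed $p$. They leave unknown supports open, and [3] later treats sparse symmetric matrices. For a kernel of rank $r$, the matrices annihilated by it on both sides form a space of dimension $(p-r)^2$. The criterion of [2] therefore needs at least $(p-r)^2$ known zeros. Our chains may have only $r(r-1)$ zeros, in unknown places. When the gaps are observed, matrix roots can be used instead [4].

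Several of our ingredients are known. Eigenfunctions survive an independent time change, a fact used for diffusions in [5]. The cone geometry of anchors is due to Donoho and Stodden [6]. Three-factor models with anchors on both sides appear in co-separable matrix factorization [7] and in directed networks [8]. There the three-factor product is the target. Here the target is the product with the middle factor removed, which may never be sampled.

## 2 Soft State Aggregation with an Unknown Clock

Let $X_0,X_1,\dots$ be an ergodic chain with stationary distribution $\pi>0$ and transition matrix
$$P=UV^\top,\qquad U,V\in\mathbb R_+^{p\times r},\qquad U\mathbf 1=\mathbf 1,\quad V^\top\mathbf 1=\mathbf 1 .$$
Both factors have rank $r\ge2$, and $r$ is known. The meta-states form a chain with transition matrix $K=V^\top U$ and stationary distribution $\nu=U^\top\pi$. Also $\pi=V\nu$. Write $D_z=\operatorname{diag}(z)$ and $W=D_\pi^{-1}VD_\nu$. The rows $u_i$ of $U$ and $w_j$ of $W$ are probability vectors. These, and the unit vectors $e_k$, are row vectors throughout.

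**Definition 1** ([1]). State $i$ is an *aggregation anchor* of meta-state $k$ if $u_i=e_k$. State $j$ is a *disaggregation anchor* of $k$ if $w_j=e_k$.

Let $\mathcal M_m$ be the class of chains in which all $r$ meta-states have a disaggregation anchor and at least $m$ have an aggregation anchor. The model of [1] is $\mathcal M_0$.

We observe only $Y_s=X_{T_s}$ for $s=0,\dots,n$. The gaps $T_s-T_{s-1}\ge1$ are independent of each other and of $X$. In this section they have a common law $\mu$, called the *clock*. Put $g_\mu(z)=\sum_{t\ge1}\mu_tz^{t-1}$ and $f_\mu(z)=zg_\mu(z)$. Since $P^t=UK^{t-1}V^\top$, the recorded chain has kernel
$$Q=f_\mu(P)=UMV^\top,\qquad M=g_\mu(K).\tag{1}$$
We say that $P$ *produces* $Q$. A clock is *decreasing* if $\mu_1>\mu_2\ge\mu_3\ge\cdots$.

**Theorem 1 (Identification).** *Let $P\in\mathcal M_r$ and $Q=f_\mu(P)$.*

*(i) Suppose that $Q$ has rank $r$. Every $P'\in\mathcal M_r$ that produces $Q$ equals $U\Pi V^\top$, for a permutation matrix $\Pi$ that fixes $\nu$ and commutes with $f_\mu(K)$. In particular, $P'=P$ if the entries of $\nu$ are distinct.*

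*(ii) If a permutation matrix $\Pi\ne I$ of order $h$ commutes with $K$, then $U\Pi V^\top\neq P$ produces the same $Q$ under every clock supported on multiples of $h$.*

*(iii) If $\mu$ is decreasing, then $Q$ has rank $r$, and no other chain in $\mathcal M_r$ produces $Q$ with a decreasing clock.*

The rank condition in (i) cannot be dropped: if $K=\mathbf 1\nu^\top$ and $\mu_1=0$, the record is i.i.d. When $K$ is invertible, (i) applies to $Q=P^t$ for any unknown $t$.

**Remark** *(Informative deletion).* Suppose that a state emitted by meta-state $k$ is recorded with unknown probability $\rho_k>0$. Then $Q=UMV^\top$ with $M=\sum_{t\ge0}((I-D_\rho)K)^tD_\rho$, and $Q$ need not commute with $P$. This $M$ is invertible, and stopping at the first visit to $l$ gives $M_{kl}\le(1-\rho_k)M_{ll}$ for $k\ne l$. The proof of (iii) uses only invertibility and $M_{kl}<M_{ll}$, so it identifies $P$ in this model too.

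Next we reduce the number of anchors. Let $p\ge2r+1$. Fix the positions of $r$ disaggregation anchors, and of aggregation anchors for meta-states $1,\dots,m$. Let $\Theta_m$ be the set of rank-$r$ pairs $(U,V)$ with these anchors and all other rows positive. Call $Q$ *simple* if it has $r$ distinct nonzero eigenvalues.

**Theorem 2 (Number of aggregation anchors).**

*(i) For every $(U,V)\in\Theta_0$ and every clock, a continuum of chains in $\mathcal M_0$ produce $Q$.*

*(ii) On a nonempty open set of pairs in $\Theta_1$ and clocks (in the $\ell^1$ topology), $Q$ is simple and a second chain in $\mathcal M_1$ produces it.*

*(iii) For almost every $(U,V)\in\Theta_2$ and every clock for which $Q$ is simple, no other chain in $\mathcal M_2$ produces $Q$, wherever its anchors lie.*

## 3 A State Aggregation Algorithm without Time Stamps

*Insight 1: Any embedding of the next recorded state gives an exact simplex.*

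Attach a vector in $\mathbb R^r$ to each state, and collect these vectors in $\Psi\in\mathbb R^{p\times r}$. By (1), $Q\Psi=U(MV^\top\Psi)$. The rows of $Q\Psi$ thus lie in a simplex, with barycentric coordinates $u_i$. The clock moves the vertices but leaves these coordinates unchanged. Singular vectors are needed only to keep the simplex nondegenerate, so sample splitting as in [9] replaces entry-wise eigenvector analysis.

*Insight 2: Reversing time exchanges the two kinds of anchor.*

The frequency matrix is $D_\pi Q=(D_\pi U)\,S\,(D_\pi W)^\top$, where $S=MD_\nu^{-1}$. The same procedure applied to the transposed counts therefore recovers $W$.

*Insight 3: The middle factor is needed only for pairing.*

The two runs label the meta-states separately. Both estimate $\nu$, which pairs the labels if its entries are distinct. Otherwise we use the fact that common clocks leave a peak on the diagonal of $M$ or of $M^{-1}$.

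> **Algorithm 1. Learning the one-step dynamics.**
>
> **Input:** $Y_0,\dots,Y_n$ with $3\mid n$, and $r$. For $a=1,2,3$, let $\hat F^{(a)}$ be the transition-count matrix of the $a$-th third of the record, divided by $n/3$.
>
> **1. Aggregation distributions.**
>
> (i) Let $\hat H$, with rows $\hat h_j$, contain the top $r$ right singular vectors of $\hat F^{(1)}$. Let $\Psi$ have rows $\hat h_j/\max\{\|\hat h_j\|_2,\sqrt{r/p}\}$. For $a=2,3$, put $\Phi^{(a)}=\operatorname{diag}(\hat F^{(a)}\mathbf 1)^{-1}\hat F^{(a)}\Psi$, with $0/0=0$.
>
> (ii) Orthonormalize the columns of $\Phi^{(2)}$, as in [10]. Run the successive projection algorithm (SPA) [11] on the rows, obtaining states $i_1,\dots,i_r$.
>
> (iii) Let $\hat B$ consist of rows $i_1,\dots,i_r$ of $\Phi^{(3)}$, and put $\tilde U=\Phi^{(3)}\hat B^{-1}$. Replace each row by an $\ell^1$-nearest probability vector to obtain $\hat U$.
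>
> **2. Disaggregation distributions.** Repeat Step 1 on the transposed counts to obtain $\tilde W$ and $\hat W$. Put $\hat\pi=\hat F^{(3)}\mathbf 1$. Scale the columns of $D_{\hat\pi}\hat W$ to sum to one, giving $\hat V$.
>
> **3. Pairing.** Put $\hat S=(D_{\hat\pi}\tilde U)^+\hat F^{(3)}\big((D_{\hat\pi}\tilde W)^+\big)^\top$, where $+$ denotes the pseudoinverse. Reorder the columns of $\hat V$ by one of three rules.
>
> - *Mass:* pair the sorted entries of $\tilde U^\top\hat\pi$ and $\tilde W^\top\hat\pi$.
> - *Peak:* pair each column of $\hat S$ with the row of its largest entry.
> - *Inverse:* pair each row of $\hat S^{-1}$ with the column of its largest entry.
>
> **Output:** $\hat U$, $\hat V$ and $\hat P=\hat U\hat V^\top$.

SPA repeatedly selects a longest row and projects all rows onto its orthogonal complement. Whenever an operation is undefined, the algorithm substitutes arbitrary distributions or an arbitrary pairing.

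## 4 Main Statistical Results

Now let the $s$-th gap have its own law $\mu^{(s)}$. Point masses are allowed, so any deterministic recording times are covered. The initial state is arbitrary. Let $M^{(a)}$ be the average of $g_{\mu^{(s)}}(K)$ over the $a$-th third of the record, and suppose that
$$\sigma_{\min}(M^{(a)})\ge\sigma>0,\qquad a=1,2,3.$$
Always $\sigma\le1$, and a complete record has $\sigma=1$. Let $\tau_*=\min\{t\ge1:\max_i\|e_iP^t-\pi^\top\|_1\le1/2\}$. We assume that $P\in\mathcal M_r$ and that:

- **(a)** $c_1/p\le\pi_j\le C_1/p$ for all $j$;
- **(b)** $\nu_k\le C_1/r$ for all $k$;
- **(c)** $\lambda_{\min}(U^\top U)\ge c_2p/r$ and $\lambda_{\min}(V^\top V)\ge c_2r/p$;
- **(d)** $\tau_*\le C_1p/r$.

Conditions (a)–(c) are those of [1]. We do not need its eigen-gap and entry-ratio conditions. Constants $c,C$ depend only on $c_1,C_1,c_2$. Put
$$\varepsilon_n=\frac1\sigma\sqrt{\frac{p(r+\log p)}{n}},\qquad \mathcal L(\hat P,P)=\sum_i\pi_i\|e_i(\hat P-P)\|_1 .$$

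### 4.1 Error bounds

**Theorem 3 (Error bounds for $U$ and $V$).** *If $n\ge C\sigma^{-2}pr\log p$, then, after relabeling the columns of each estimate,*
$$\mathbb E\sum_i\pi_i\|\hat u_i-u_i\|_1+\mathbb E\sum_k\nu_k\|\hat V_k-V_k\|_1\le C\varepsilon_n .$$

With $M=M^{(3)}$, define the *margins* of the three pairing rules by
$$\gamma_{\rm mass}=\sqrt r\min_{k\ne l}|\nu_k-\nu_l|,\quad \gamma_{\rm peak}=\min_{k\ne l}(M_{ll}-M_{kl}),\quad \gamma_{\rm inv}=\sigma\min_{k\ne l}\big((M^{-1})_{kk}-(M^{-1})_{kl}\big).$$

**Theorem 4 (Error bound for $P$).** *Suppose that the chosen rule has margin at least $\gamma\in(0,1]$ and that $n\ge C(\sigma\gamma)^{-2}pr\log(p/\gamma)$. Then $\mathbb E\,\mathcal L(\hat P,P)\le C\varepsilon_n$.*

The margin affects the required sample size but not the rate. For two large families of clocks, $\sigma$ and $\gamma$ are controlled without further assumptions on the chain. A clock is *log-convex* if $\mu_1>0$ and $\mu_t^2\le\mu_{t-1}\mu_{t+1}$ for $t\ge2$. Keeping each state independently with probability $\rho$ gives a geometric clock with $\mu_1=\rho$. Such clocks and all their mixtures are log-convex.

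**Corollary 1.** *Let the gaps be i.i.d. with unknown law $\mu$.*

*(i) If $\mu$ is decreasing and $\beta=\mu_1-\mu_2$, Theorem 4 holds for the peak rule with $\sigma=c\beta^2$ and $\gamma=\beta$.*

*(ii) If $\mu$ is log-convex, $\rho=\mu_1$, and $n\ge C\rho^{-2}\min\{\tau_*,\rho^{-1}\}^2\,pr\log p$, the inverse rule gives*
$$\mathbb E\,\mathcal L(\hat P,P)\le\frac C\rho\sqrt{\frac{p(r+\log p)}n}.$$

### 4.2 Minimax lower bound

Let $\mathcal C(\sigma)$ be the class of stationary chains in $\mathcal M_r$ with i.i.d. gaps that satisfy $\sigma_{\min}(M)\ge\sigma$, $\gamma_{\rm inv}\ge1/4$, and (a)–(d) with $c_1=C_1=1$ and $c_2=1/32$.

**Theorem 5 (Lower bound).** *Let $p\ge8r$, $\sigma\le1/16$ and $n\ge\sigma^{-2}pr\log p$. Then*
$$\inf_{\hat P}\sup_{\mathcal C(\sigma)}\mathbb E\,\mathcal L(\hat P,P)\ge c\,\varepsilon_n ,$$
*even if $\tau_*\le3$ and all gaps are at most $3$. Moreover, for any known clock with $\mu_1=\sigma$, the minimax risk over chains in $\mathcal M_r$ satisfying (a)–(d) with these constants is at least $c\sigma^{-1}\sqrt{pr/n}$.*

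Thus $\varepsilon_n$ is the minimax rate on $\mathcal C(\sigma)$ once $n\ge C\sigma^{-2}pr\log p$. Corollary 1(ii) is also optimal for each individual clock with $\rho\le1/16$, provided that $r\ge\log p$.

We compare these bounds with results for complete data. First, the minimax total-variation rate for a fully observed rank-$r$ chain is $\sqrt{pr/n}$ up to logarithms [12]; see also [13]. For constant $\sigma$ we attain this order without time stamps. Second, [1] requires $n\gtrsim\tau_*p^{3/2}r$. Up to logarithms, it bounds the error for $V$ by $(1+p\sqrt{\tau_*/n})\sqrt{\tau_*pr/n}$, with a further factor $r^{3/2}$ for $U$. Our bounds at $\sigma=1$ are smaller, although we assume both kinds of anchor. Ke and Wang [14] had removed the analogous extra dependence on $p$ for topic models with a fixed number of topics and independent documents.

Our results have two limits. Theorem 2(iii) comes with no rate. We also do not determine the exact logarithmic term for geometric clocks alone when $r<\log p$.

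# Appendices

## A Preliminaries

**Notation.** For matrices, $\|\cdot\|$ is the spectral norm. Put $J=\mathbf 1\mathbf 1^\top/r$, $\mathcal F_s=\sigma(Y_0,\dots,Y_s)$ and $Q_s=f_{\mu^{(s)}}(P)$. The population version of $\hat F^{(a)}$ is $F^{(a)}=D_\pi UM^{(a)}V^\top$. We extend the record past $n$ by unit gaps.

**Consequences of (a)–(d).** Since $\nu_k\ge(c_1/p)\sum_iU_{ik}^2\ge c/r$, we have $\nu_k\asymp1/r$. The matrices $U$ and $W$ have row sums $1$ and column sums at most $Cp/r$. Together with (c), this shows that all their singular values are of order $\sqrt{p/r}$. Hence $V=D_\pi WD_\nu^{-1}$ and $V^*:=D_\pi UD_\nu^{-1}$ have singular values of order $\sqrt{r/p}$ and row sums at most $Cr/p$.

We have $P_{ij}\le\max_kV_{jk}\le Cr\pi_j$. Submultiplicativity of mixing gives $\|e_iP^{\ell-1}-\pi^\top\|_1\le4\cdot2^{-\ell/\tau_*}$, and multiplying by $P$ gives $|(P^\ell)_{ij}-\pi_j|\le Cr\pi_j2^{-\ell/\tau_*}$. Every gap is at least one, so
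$$\big|\mathbb P(Y_t=j\mid\mathcal F_s)/\pi_j-1\big|\le Cr\,2^{-(t-s)/\tau_*},\qquad t>s.\tag{2}$$

**Quoted results.**

**(F1)** [15, Theorem 3.1]. Let $d_1,\dots,d_b$ be martingale differences in a Euclidean space, with $\mathbb E[e^{\|d_i\|_2/L}\mid\text{past}]\le2$. For $0<\alpha\le1/L$,
$$\mathbb P\big(\|\textstyle\sum_i d_i\|_2\ge z\big)\le2\exp(-\alpha z+b\alpha^2L^2).$$

**(F2)** [16]. Let $A_s$ be $p\times p$ martingale differences with $\|A_s\|\le2$. Consider the event that $\|\sum A_s\|\ge z$ while $\sum\mathbb E[A_sA_s^\top\mid\text{past}]$ and $\sum\mathbb E[A_s^\top A_s\mid\text{past}]$ both have norm at most $v$. Its probability is at most $2p\exp(-z^2/(2v+2z))$.

**(F3)** [11, Theorem 3]. Let $A$ be an invertible $r\times r$ matrix and $\chi=1+80\operatorname{cond}(A)^2$. Let the $u_i$ be probability vectors that include all the $e_k$. Suppose that $\|z_i-u_iA\|_2\le\delta<\sigma_{\min}(A)/(4\sqrt r\chi)$ for all $i$. Then SPA on the $z_i$ returns indices with $\|z_{i_k}-e_kA\|_2\le\chi\delta$, after reordering.

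## B Proof of Identification Results

### B.1 Proof of Theorem 1

The disaggregation anchors show that $Vz\ge0$ if and only if $z\ge0$. So the columns of $V$ generate the extreme rays of $\operatorname{col}(V)\cap\mathbb R_+^p$, as in [6]. If $Q$ has rank $r$, then $\operatorname{col}(V)$ is its row space, and $V^\top\mathbf 1=\mathbf 1$ fixes the scales. Any competing factorization in $\mathcal M_0$ can therefore be labeled so that $V'=V$.

(i) The same argument in the column space gives $U'=U\Pi D$, with $\Pi$ a permutation and $D$ diagonal. Since $U'\mathbf 1=U\mathbf 1$, we have $D=I$. Both chains have the unique stationary distribution $\pi$ of $Q$. Hence $V\nu=\pi=V\Pi^\top\nu$, and $\Pi$ fixes $\nu$.

Now $K'=K\Pi$, and (1) gives $M=\Pi M'$. Thus
$$KM=K'M'=M'K'=\Pi^{-1}MK\Pi .$$
Since $KM=MK=f_\mu(K)$, the matrix $\Pi$ commutes with $f_\mu(K)$.

(ii) We have $(U\Pi V^\top)^t=U\Pi^tK^{t-1}V^\top$, which equals $P^t$ when $h\mid t$.

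(iii) By Lemma E.1, $M$ is invertible, so $M=\Pi M'$ as above. By the same lemma, every column of $M$ and of $M'$ has its unique maximum on the diagonal. Hence $\Pi=I$. ∎

### B.2 Proof of Theorem 2

(i) For $\rho<1$ close to $1$, the matrix $U_\rho=U(\rho I+(1-\rho)K)^{-1}$ is positive and has unit row sums. The chains
$$P_\rho=U_\rho V^\top=P(\rho I+(1-\rho)P)^{-1}$$
lie in $\mathcal M_0$, and they are distinct because $K\ne I$. The geometric generating function $f(z)=\rho z/(1-(1-\rho)z)$ satisfies $f(P_\rho)=P$. So $P_\rho$ produces $Q$ under the clock with generating function $f_\mu\circ f$.

(ii) The nontrivial eigenvalues of a real circulant matrix can be chosen freely, subject to conjugate symmetry. Choose a positive stochastic circulant $K_0$ near $J$ such that $K_0^r$ has distinct nonzero eigenvalues.

Some point of $\Theta_1$ has $V^\top U=K_0$. To construct it, give $r$ non-anchor states the rows of $(I+J)/2$ as their aggregation distributions. Make the free entries of $V$ on all other states tiny. Solving for the remaining block of $V$ gives a matrix close to $J$, hence positive.

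Let $\mu_0$ be a clock with support $\{r,2r,\dots,r^2\}$, close enough to the point mass at $r$ that $Q$ is simple.

Consider $(U,V,\mu)$ near this point. The Fourier eigenvectors have nonzero first coordinate, so $R\mapsto e_1R$ is a bijection from the algebra $\mathbb R[K]$ to $\mathbb R^r$. Let $R\in\mathbb R[K]$ solve $e_1R=e_2$. It depends continuously on $K$, satisfies $R\mathbf 1=\mathbf 1$, and equals the cyclic shift at $K_0$. Hence $UR$ has one row $e_2$ and all other rows positive, and $K'=KR$ is positive. So $P'=URV^\top$ lies in $\mathcal M_1$ and differs from $P$.

At the base point $K'^r=K_0^r$. Therefore $K'^r,K'^{2r},\dots,K'^{r^2}$ form a basis of $\mathbb R[K]$ nearby. Expand $f_\mu(K)$ in this basis. The coefficients are close to $\mu_0$, hence positive, and applying the expansion to $\mathbf 1$ shows that they sum to one. They define a clock $\mu'$ with
$$f_{\mu'}(P')=URK'^{-1}f_{\mu'}(K')V^\top=UK^{-1}f_\mu(K)V^\top=Q.$$

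(iii) Let $\phi$ be a nonzero homogeneous polynomial on $\mathbb C^r$. A complex matrix with $K\mathbf 1=\mathbf 1$ and distinct eigenvalues is a rational function of its other $r-1$ eigenvalues and eigenlines. These make up $r(r-1)$ parameters, and confining one eigenline to $\{\phi=0\}$ lowers the dimension. So for almost every real $K$ with $K\mathbf 1=\mathbf 1$, no eigenvector outside $\mathbb C\mathbf 1$ is a zero of $\phi$.

For almost every $U$, the rows outside the disaggregation anchors have rank $r$. For such $U$, the map $V\mapsto V^\top U$ is an affine submersion into $\{K:K\mathbf 1=\mathbf 1\}$. For almost every $V$, the preceding conclusion therefore holds simultaneously for all nonzero polynomials in the finite list
$$\xi_k,\qquad (u_i\xi)\,\xi_l-(u_{i'}\xi)\,\xi_k\quad(k\ne l).\tag{3}$$

Let $P'\in\mathcal M_2$ produce a simple $Q$. As in B.1, $V'=V$ and $U'=UR$ for an invertible $R$. From $U'M'=UM$ we get $f_{\mu'}(K')=f_\mu(K)$, whose eigenvalues are the nonzero eigenvalues of $Q$. Both $K$ and $K'$ commute with this matrix. So $K$, $K'$ and $R=K^{-1}K'$ share an eigenbasis.

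The anchors of $P'$ give $u_iR=e_k$ and $u_{i'}R=e_l$ with $k\ne l$. If $R\xi=t\xi$, then $\xi_k=t\,u_i\xi$ and $\xi_l=t\,u_{i'}\xi$. The quadratic in (3) thus vanishes at every eigenvector, so it is the zero polynomial. This forces $u_i=e_k$. Then $\xi_k=t\xi_k$ with $\xi_k\ne0$, so every eigenvalue of $R$ is $1$. Hence $R=I$. ∎

## C Proof of Statistical Guarantees

### C.1 Concentration inequalities for the record

The first lemma is Khasminskii's classical argument, applied to windows of $p$ steps. Assume $n\ge3p$.

**Lemma C.1.** *Fix a state $j$, and let $a_s$ be either $1\{Y_s=j\}$ or $Q_{s+1}(Y_s,j)$. There is a constant $\kappa$ such that, for $0\le\alpha\le1/(2\kappa)$,*
$$\mathbb E\big[e^{\alpha(a_s+\dots+a_{s+p})}\mid\mathcal F_s\big]\le e^{2\alpha\kappa},\qquad \mathbb E\,e^{\alpha(a_0+\dots+a_{n-1})}\le e^{4\alpha\kappa n/p}.$$

*Proof.* By (2) and (d),
$$\mathbb E[a_s+\dots+a_{s+p}\mid\mathcal F_s]\le1+\pi_j(p+1+Cr\tau_*)\le\kappa .$$
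The $k$-th power of the sum is at most $k!\sum_{t_1\le\dots\le t_k}a_{t_1}\cdots a_{t_k}$. Successive conditioning bounds its conditional mean by $k!\kappa^k$. The exponential moment is therefore at most $(1-\alpha\kappa)^{-1}\le e^{2\alpha\kappa}$. Iterating over at most $2n/p$ windows gives the second bound. ∎

**Lemma C.2.** *Let $\phi_s$ be vector-valued functions with $\|\phi_s(i,i')\|_2\le1\{j\in\{i,i'\}\}$. Let $\bar\phi_s$ be the mean of $\phi_s$ under $D_\pi Q_s$. Let $\Sigma=\sum_s(\phi_s(Y_{s-1},Y_s)-\bar\phi_s)$, summed over one third of the record. Conditionally on the earlier thirds, for every $x\ge1$,*
$$\mathbb P\big(\|\Sigma\|_2>C(\sqrt{nx/p}+x)\big)\le2e^{-x}.$$

*Proof.* Let $h_s$ be the conditional mean, given $\mathcal F_s$, of the terms with index $t>s$. The term $t=s+1$ contributes at most $2$ in norm. By (2), each later term contributes at most $Cr2^{-(t-1-s)/\tau_*}\cdot2\pi_j$. So $\|h_s\|_2\le2+Cr\tau_*/p\le C$.

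Sample the martingale $\mathbb E[\Sigma\mid\mathcal F_s]$ every $p$ steps and at the end of the third. Its initial value has norm at most $C$. Since $\|\bar\phi_s\|_2\le2\pi_j$, each increment has norm at most $C$ plus twice the number of visits to $j$ in its window. By Lemma C.1, (F1) applies with $L=C$ and $b\le n/p$. Optimizing $\alpha$ finishes the proof. ∎

From now on fix $x\ge2\log p$ such that
$$\zeta:=\sigma^{-1}\sqrt{prx/n}\le c_0,$$
where $c_0$ is a sufficiently small constant. *With high probability* means with probability at least $1-Cpe^{-x}$.

**Lemma C.3.** *With high probability, for each $a$, $\hat F^{(a)}-F^{(a)}=N_1+N_2$ with $\sqrt r\,\|N_1\|+\|N_2\|_F\le C\sigma\zeta/p$.*

*Proof.* Put $N_1=(3/n)\sum_sA_s$, where $A_s=e_{Y_{s-1}}^\top(e_{Y_s}-e_{Y_{s-1}}Q_s)$. The two predictable variations are dominated by the diagonal matrices with entries $\sum_s1\{Y_{s-1}=j\}$ and $\sum_sQ_s(Y_{s-1},j)$. By Lemma C.1, these entries are at most $C(n/p+x)\le Cn/p$ with high probability. Then (F2) gives $\|N_1\|\le C\sqrt{x/(np)}$.

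Row $i$ of $N_2$ is $(3/n)\sum_s(1\{Y_{s-1}=i\}-\pi_i)\,e_iQ_s$. Since $\|e_iQ_s\|_2^2\le Cr/p$, Lemma C.2 bounds its norm by $C\sqrt{r/p}\sqrt{x/(np)}$. Summing the squares over $i$ gives $\|N_2\|_F\le C\sqrt{rx/(np)}=C\sigma\zeta/p$. ∎

### C.2 Proof of Theorem 3

**Step 1: the embedding is nondegenerate.** Write $F=F^{(1)}$, and let $\tilde F$ be the rank-$r$ truncation of $\hat F^{(1)}$. Its optimality gives $\|\tilde F-F\|_F^2\le2\langle N_1+N_2,\tilde F-F\rangle$. Since $\tilde F-F$ has rank at most $2r$, Lemma C.3 yields $\|\tilde F-F\|_F\le C\sigma\zeta/p$.

We have $\|F(I-\hat H\hat H^\top)\|_F\le\|F-\tilde F\|_F$, and the $r$-th singular value of $F$ is at least $c\sigma/p$. Hence $\|\hat H-H\|_F\le C\zeta$ for some orthonormal basis $H$ of $\operatorname{col}(V)$.

Write $V=HL$. The singular values of $L$ are of order $\sqrt{r/p}$, so the rows of $H$ have norm at most $C\sqrt{r/p}$. The rows of $\Psi$ are the projections onto the unit ball of the rows of $\sqrt{p/r}\,\hat H$. The same operation on $H$ gives $\Psi^0=\sqrt{p/r}\,DH$, with $D$ diagonal and $cI\preceq D\preceq I$. Therefore
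$$V^\top\Psi^0=\sqrt{p/r}\,L^\top(H^\top DH)$$
has smallest singular value at least $c$. Projection is nonexpansive, so $\|V^\top(\Psi-\Psi^0)\|\le C\zeta$. Thus the event $\mathcal E=\{\sigma_{\min}(V^\top\Psi)\ge c\}$ holds with high probability. It depends only on the first third, and we work on it from now on.

**Step 2: noise in barycentric coordinates.** For $a=2,3$, put $B_a=M^{(a)}V^\top\Psi$, so that $\sigma_{\min}(B_a)\ge c\sigma$. Define $\Xi^{(a)}$, with rows $\xi_i^{(a)}$, by
$$\Phi^{(a)}=(U+\Xi^{(a)})B_a .$$
Row $\varphi_i$ of $\Phi^{(a)}$ has norm at most $1$ and satisfies
$$\pi_i(\varphi_i-u_iB_a)=e_i(\hat F^{(a)}-F^{(a)})\Psi-\big(e_i(\hat F^{(a)}-F^{(a)})\mathbf 1\big)\varphi_i .$$
Apply Lemma C.2 to both terms. The left side is at most $2\pi_i$ in norm, so the linear term in that lemma can be dropped. For every $y\ge1$ we obtain
$$\mathbb P\big(\|\xi_i^{(a)}\|_2>C\sigma^{-1}\sqrt{py/n}\ \big|\ \text{earlier thirds}\big)\le4e^{-y}.\tag{4}$$
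In particular, with high probability all $\|\xi_i^{(a)}\|_2\le C\zeta/\sqrt r$. Lemma C.2 also gives $\max_i|\hat\pi_i/\pi_i-1|\le C\zeta/\sqrt r$ with high probability, and $\mathbb E\|\hat\pi-\pi\|_1\le C\sqrt{p/n}$.

**Step 3: vertex hunting.** Put $\eta=\max_i\|\xi_i^{(2)}\|_2$. Since $\|\Xi^{(2)}\|\le\sqrt p\,\eta\le C\zeta\sqrt{p/r}$, the matrix $U+\Xi^{(2)}$ has bounded condition number. The orthonormalized matrix is therefore $(U+\Xi^{(2)})A$ with $\operatorname{cond}(A)\le C$. By (F3), $\|u_{i_k}-e_k\|_2\le C\eta$ after relabeling. Near a vertex this is also an $\ell^1$ bound:
$$\|u_{i_k}-e_k\|_1=2(1-U_{i_kk})\le C\eta .\tag{5}$$
This is the reason that $\log p$ is added to $r$ in the rate rather than multiplied by it.

**Step 4: error decomposition.** Write $\xi_i=\xi_i^{(3)}$. We have $\hat B=(I+\Delta)B_3$, where $\Delta$ has rows $\Delta_k=u_{i_k}-e_k+\xi_{i_k}$. These satisfy $\|\Delta_k\|_2\le C\zeta/\sqrt r$ and $\|\Delta_k\|_1\le C\zeta\le1/2$. Hence $\|z(I+\Delta)\|_1\ge\|z\|_1/2$ for every row vector $z$.

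From $\tilde u_i(I+\Delta)=u_i+\xi_i$ we get $(\tilde u_i-u_i)(I+\Delta)=\xi_i-u_i\Delta$, and so
$$\|\tilde u_i-u_i\|_1\le2\|\xi_i\|_1+2\sum_kU_{ik}\|\Delta_k\|_1 .\tag{6}$$
In particular $\|\tilde u_i\|_1\le2$. The identity $\tilde u_i-u_i=\xi_i-\tilde u_i\Delta$ then gives
$$\max_i\|\tilde u_i-u_i\|_2\le C\zeta/\sqrt r .\tag{7}$$

Passing from $\tilde u_i$ to $\hat u_i$ at most doubles the $\ell^1$ error. By (5), (6) and $\nu_k\le C/r$, with high probability,
$$\sum_i\pi_i\|\hat u_i-u_i\|_1\le C\Big(\eta+\sqrt r\sum_i\pi_i\|\xi_i\|_2+\frac1{\sqrt r}\sum_k\|\xi_{i_k}\|_2\Big).$$
The indices $i_k$ are determined by the first two thirds. So (4) bounds the mean on $\mathcal E$ of every $\|\xi_i\|_2$ and $\|\xi_{i_k}\|_2$ by $C\sigma^{-1}\sqrt{p/n}$. It bounds the mean of $\eta$ by $C\sigma^{-1}\sqrt{p\log p/n}$. The right side therefore has mean at most $C\varepsilon_n$ on $\mathcal E$.

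Take $x=c_0^2\sigma^2n/(pr)$, which is at least $2\log p$. The loss is at most $2$, so the exceptional event contributes at most $Cpe^{-x}\le Cx^{-1/2}\le C\varepsilon_n$.

**Step 5: the disaggregation side.** We have
$$F^{(a)\top}=D_\pi W\,(D_\nu^{-1}M^{(a)\top}D_\nu)\,V^{*\top},$$
and the middle factor has smallest singular value at least $c\sigma$. The conclusions of Lemmas C.2 and C.3 apply equally to transposed counts. So Steps 1–4, including (7), hold with $(W,V^*)$ in place of $(U,V)$.

Column $k$ of $D_\pi W$ is $\nu_kV_k$. Normalizing a nonnegative estimate of this column gives $\nu_k\|\hat V_k-V_k\|_1$ at most twice its $\ell^1$ error. Hence
$$\sum_k\nu_k\|\hat V_k-V_k\|_1\le2\|\hat\pi-\pi\|_1+2\sum_j\pi_j\|\hat w_j-w_j\|_1 ,$$
which has mean at most $C\varepsilon_n$. ∎

### C.3 Proof of Theorem 4

Take $x=c\gamma^2\sigma^2n/(pr)$, so that $\zeta$ is a small multiple of $\gamma$ and $x\ge2\log(p/\gamma)$. The rules are equivariant under relabeling. We may therefore assume that both sides carry the labels for which (7) holds, and show that the rule returns the identity.

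By (7) and Step 2, both mass vectors are within $C\zeta/\sqrt r$ of $\nu$ in every coordinate. This settles the mass rule.

The singular values of $D_\pi U$ and $D_\pi W$ are of order $(pr)^{-1/2}$. By (7) and Step 2, $D_{\hat\pi}\tilde U$ and $D_{\hat\pi}\tilde W$ differ from them by at most $C\zeta(pr)^{-1/2}$ in norm. Since $F^{(3)}=(D_\pi U)S(D_\pi W)^\top$ with $S=MD_\nu^{-1}$, Lemma C.3 gives
$$\hat S=(I+G)S(I+G')+G'',\qquad\|G\|,\|G'\|\le C\zeta,\quad\|G''\|\le Cr\sigma\zeta .$$
The matrix $M$ is a contraction on $L^2(\nu)$, so $\|S\|\le Cr$. Also $\|S^{-1}\|\le C/(r\sigma)$. It follows that
$$\|\hat S-S\|\le Cr\zeta,\qquad\|\hat S^{-1}-S^{-1}\|\le C\zeta/(r\sigma).$$

If $\gamma_{\rm peak}\ge\gamma$, each diagonal entry of $S$ exceeds the rest of its column by $cr\gamma$. If $\gamma_{\rm inv}\ge\gamma$, each diagonal entry of $S^{-1}=D_\nu M^{-1}$ exceeds the rest of its row by $c\gamma/(r\sigma)$. In each case the pairing is correct with high probability.

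When it is correct,
$$\mathcal L(\hat P,P)\le\sum_i\pi_i\|\hat u_i-u_i\|_1+\sum_k\nu_k\|\hat V_k-V_k\|_1 ,$$
and the bounds of C.2 apply. The failure probability is at most $Cpe^{-x}\le C\gamma e^{-x/2}\le C\gamma x^{-1/2}\le C\varepsilon_n$. ∎

## D Proof of the Lower Bound

We use Assouad's lemma and the standard $\chi^2$ bound for testing against a mixture [18, Chapter 2].

### D.1 The base chain

Partition the meta-states into blocks of size $2$ or $3$. Let $\bar E$ be the orthogonal projection that averages within blocks, and put $E=I-\bar E$. Let $q=\lfloor p/(4r)\rfloor\ge2$ and $\lambda=2qr/p\in[1/4,1/2]$. Choose disjoint sets $\mathcal A_k,\mathcal B_k$ of $q$ states each, for $k\le r$. Call the remaining states *neutral*. Set
$$(u_i,w_i)=\begin{cases}(e_k,\ e_k\bar E),&i\in\mathcal A_k,\\(e_k\bar E,\ e_k),&i\in\mathcal B_k,\\(\mathbf 1^\top/r,\ \mathbf 1^\top/r),&i\text{ neutral},\end{cases}\qquad V=\frac rpW .$$
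Then $\pi$ and $\nu$ are uniform, and $K=\lambda\bar E+(1-\lambda)J$. Both $U^\top U$ and $W^\top W$ dominate $qI$. Since $P^3-\mathbf 1\pi^\top=\lambda^2U(\bar E-J)V^\top$, we have $\tau_*\le3$.

For $\theta\in[\sigma,2\sigma]$, the polynomial $g(z)=z+\theta(z-\lambda)(z-1)/\lambda$ has positive coefficients that sum to one. It defines a clock on $\{1,2,3\}$ with
$$M_\theta=K+\theta E,\qquad M_\theta^{-1}=\theta^{-1}E+\lambda^{-1}(\bar E-J)+J .$$
Thus $\sigma_{\min}(M_\theta)=\theta$ and $\gamma_{\rm inv}\ge\sigma/(2\theta)\ge1/4$. All the perturbations below preserve $V$, $K$, $\pi$ and the existence of anchors, and satisfy $U^\top U\succeq(q/4)I$. They therefore lie in $\mathcal C(\sigma)$.

### D.2 The term $\sqrt{pr/n}$

Use any clock with $\mu_1=\sigma$, such as the one with $\theta=\sigma$. In each block $b$ choose two meta-states $k,l$ and put $v_b=e_k-e_l$. Since $v_bK=0$, we have $v_bM=\sigma v_b$.

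Choose $qr$ disjoint pairs of neutral states. Given signs $\omega_{ab}$, replace the two aggregation distributions of pair $a$ by
$$r^{-1}\Big(\mathbf 1^\top\pm\epsilon\sum_b\omega_{ab}v_b\Big),\qquad\epsilon=\tfrac14\sigma^{-1}\sqrt{pr/n}\le\tfrac14 .$$
The two perturbations cancel in $K$ and in the column sums of $U$. The corresponding entries of $P$ are $p^{-1}(1\pm\epsilon\sum_b\omega_{ab}v_bw_j^\top)$. Those of $Q$ are the same with $\sigma\epsilon$ in place of $\epsilon$. Here $v_bw_j^\top=\pm1$ on $2q$ states and vanishes elsewhere, and these supports are disjoint for different $b$.

Flipping one sign changes two rows. By the chain rule, the Kullback–Leibler divergence between the two records is at most
$$n\cdot\frac2p\cdot2q\cdot\frac{(2\sigma\epsilon/p)^2}{1/(2p)}\le\frac{8n\sigma^2\epsilon^2}{pr}=\frac12 .$$
The loss between two such chains is $8q\epsilon/p^2\ge\epsilon/(pr)$ times the Hamming distance of their signs. There are at least $pr/24$ signs. Assouad's lemma gives a risk of at least $c\epsilon$.

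This proves the last assertion of Theorem 5. It also proves the first assertion when $r>\log p$ or $p$ is bounded.

### D.3 The term $\sqrt{p\log p/n}$

Now let $p$ be large and $r\le\log p$. Put $\epsilon=c\sigma^{-1}\sqrt{p\log p/n}\le1/2$. The null hypothesis is the base chain with $\theta=\sigma$.

For $\iota\in\prod_k\mathcal A_k$, define an alternative as follows. Keep $u_{\iota_k}=e_k$, and set $u_i=e_k(I-\epsilon E)$ for the other $i\in\mathcal A_k$. Use the clock with $\theta=\sigma/(1-\epsilon)$. The identities $\bar EE=0$ and $E\mathbf 1=0$ show that $K$ and $\pi$ are unchanged. At least $p/16$ rows of $P$ move by at least $\epsilon/8$ in $\ell^1$. So $\mathcal L(P^\iota,P)\ge\epsilon/128$.

The change of clock hides almost all of this movement. Indeed $(I-\epsilon E)M_\theta=M_\sigma$, and $u_iE=0$ outside the sets $\mathcal A_k$. Hence $Q^\iota$ and $Q$ differ only in the rows $\iota_k$, where
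$$Q^\iota_{\iota_kj}-Q_{\iota_kj}=\frac rp\,\theta\epsilon\,e_kEw_j^\top .$$
This difference is supported on the union of the $\mathcal B_l$ over the block of $k$, and it sums to zero there. On that set $Q_{\iota_kj}\ge(r/p)(\lambda-\sigma)/3\ge r/(16p)$. So all squared relative changes are at most $\delta=(32\sigma\epsilon)^2$.

Merge the sets $\mathcal B_l$ of each block into one class, and leave the other states separate. States in the same class have identical rows of $Q$. Given the sequence of classes, the $Y_s$ are therefore independent under the null. Each factor $Q^\iota_{Y_{s-1}Y_s}/Q_{Y_{s-1}Y_s}$ of the likelihood ratio $\Lambda_\iota$ is then a function of $Y_s$ alone, with conditional mean one.

Let $O=\{\iota_k:\iota_k=\iota_k'\}$, and let $n_i$ count the visits to $i$ before time $n$. The product of the $s$-th factors of $\Lambda_\iota$ and $\Lambda_{\iota'}$ has conditional mean one if $Y_{s-1}\notin O$, and at most $1+\delta$ otherwise. By Hölder's inequality and Lemma C.1,
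$$\mathbb E_0[\Lambda_\iota\Lambda_{\iota'}]\le\mathbb E_0\exp\Big(\delta\sum_{i\in O}n_i\Big)\le\exp(4\kappa\delta|O|n/p)\le p^{|O|/2}.$$
The lemma applies because $\delta r\le1/(2\kappa)$ when the constant in $\epsilon$ is small.

Average over independent uniform $\iota,\iota'$. The second moment of the mixture likelihood ratio is at most
$$(1+\sqrt p/q)^r\le\exp(8r^2/\sqrt p)\le2 .$$
So the mixture is within total-variation distance $1/2$ of the null. Every estimator therefore has risk at least $c\epsilon$. Together with D.2, this proves Theorem 5. ∎

## E Technical Proofs

Let $\|\cdot\|_\nu$ be the operator norm on $L^2(\nu)$, in which $\|K\|_\nu\le1$. Under (a)–(c) it is comparable to $\|\cdot\|$.

**Lemma E.1.** *For a decreasing clock with $\beta=\mu_1-\mu_2$, we have $M_{ll}-M_{kl}\ge\beta$ for $k\ne l$. Moreover $M$ is invertible and $\|M^{-1}\|_\nu\le16/\beta^2$.*

*Proof.* Put $b_t=\mu_t-\mu_{t+1}\ge0$. Then $b_1=\beta$, $\sum_t tb_t=1$ and
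$$M=\sum_tb_t(I+K+\dots+K^{t-1}).$$
By the strong Markov property, the expected number of visits to $l$ in the first $t$ steps is largest when starting from $l$. The term $t=1$ supplies the margin $\beta$.

The second claim is a quantitative form of the Eneström–Kakeya theorem. We have $(1-z)g_\mu(z)=\sum_tb_t(1-z^t)$. On the closed unit disc its real part $R$ is at least $\beta(1-\operatorname{Re}z)$. Also $g_\mu(1)=1$. So $g_\mu$ has no zeros on the disc, and its minimum modulus is attained on the circle.

By conjugation, take $z=e^{\mathrm i\vartheta}\neq1$ in the upper half-circle, and put $y=|g_\mu(z)|\le1$. If $\operatorname{Re}z<0$, then $y\ge R/2\ge\beta/2$. Otherwise $\sin\vartheta\ge\vartheta/2$. Both $R$ and $|\sum_tb_t\sin t\vartheta|$ are at most $y\vartheta$. The indices with $\sin t\vartheta<0$ satisfy $t\vartheta>3$, so their total weight is at most $\vartheta/3$. Cauchy–Schwarz and $\sin^2\le2(1-\cos)$ give
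$$\beta\vartheta/2\le b_1\sin\vartheta\le y\vartheta+\sqrt{2R\vartheta/3}\le2\vartheta\sqrt y .$$
Thus $|g_\mu|\ge\beta^2/16$ on the disc. Von Neumann's inequality, $\|\phi(K)\|_\nu\le\sup_{|z|\le1}|\phi(z)|$, applied to $\phi=1/g_\mu$ finishes the proof. ∎

**Proof of Corollary 1.** Part (i) follows from Lemma E.1.

For (ii), Kaluza's theorem [17] states that the reciprocal of a power series with positive log-convex coefficients has nonpositive coefficients after the constant term. A log-convex clock is either positive or the point mass at $1$, and the conclusion is trivial in the second case. Hence
$$\frac{\rho}{g_\mu(z)}=1-\sum_{t\ge1}b_tz^t,\qquad b_t\ge0 .$$
Summing the coefficient identities $\mu_{t+1}=\sum_{s=1}^tb_s\mu_{t+1-s}$ over $t\ge1$ gives $\sum_t b_t=1-\rho$. So $M^{-1}=\rho^{-1}(I-\sum_t b_tK^t)$, and we may take $\sigma=c\rho$. The off-diagonal entries of $M^{-1}$ are nonpositive, and
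$$\rho\,(M^{-1})_{kk}=\rho+\sum_tb_t\big(1-(K^t)_{kk}\big).$$

Since $K^\ell=V^\top P^{\ell-1}U$, for all $t,j\ge1$ we have
$$\big((K^t)_{kk}\big)^j\le(K^{tj})_{kk}\le\nu_k+4\cdot2^{-j/\tau_*}.$$
Here $\nu_k\le1-c$, because $r\ge2$ and all masses are of order $1/r$. Taking $j=\lceil C\tau_*\rceil$ gives $1-(K^t)_{kk}\ge c/\tau_*$. Therefore $\gamma_{\rm inv}\ge\gamma:=c\max\{\rho,1/\tau_*\}$. By (d), $\log(p/\gamma)\le C\log p$, and Theorem 4 applies. ∎
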